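\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\def\R{\mathbb R}
\def\EV{\mathrm{EV}}
\def\bfu{{\bf u}}
\def\bfv{{\bf v}}
\def\bfw{{\bf w}}
\def\bfx{{\bf x}}
\def\bfy{{\bf y}}
\def\bfz{{\bf z}}
\def\bfb{{\bf b}}
\def\bfe{{\bf e}}
\def\bfA{{\bf A}}
\def\bfB{{\bf B}}
\def\bfD{{\bf D}}
\def\bfI{{\bf I}}
\def\bfM{{\bf M}}
\def\bfU{{\bf U}}
\def\bfY{{\bf Y}}
\def\bfZ{{\bf Z}}
\def\bfzero{{\bf 0}}
\def\bfmu{\boldsymbol{\mu}}
\def\bfS{\boldsymbol{\Sigma}}

\title{Robust principal component analysis with an unknown centre\\ and the Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
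\maketitle

\begin{abstract}
In the theory of robust principal component analysis (PCA), the centre of the data is often taken as known or removed by differencing. We determine what an unknown centre costs when the outliers may form any fraction of the data. Suppose that a fraction $\alpha$ of a distribution on $\R^p$ is elliptical, with unknown centre, scatter matrix and radial law, and that the rest is arbitrary. We prove that the largest share of the leading eigenvalue which a direction computed from this distribution can be guaranteed to explain is of order $\alpha^2/\log^2(e/\alpha)$, with constants that do not depend on $p\ge2$. The logarithm is needed even for Gaussian data, and is not needed when the centre is known. We also obtain the sharp order under total variation contamination, and a finite-sample guarantee. For $k$ components in a fixed dimension $p>k$, we show that the optimal guarantee for the best direction in the estimated subspace is $\alpha^{2/k+o(1)}$, as $\alpha\to0$, if and only if the Kakeya conjecture holds in $\R^{k+1}$ in its uniform Minkowski form. For two components, the theorem of Wang and Zahl then gives the rate $\alpha^{1+o(1)}$. The results concern statistical limits, and no efficient algorithm is claimed.
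\end{abstract}

\section{Introduction}
A multivariate sample often comes only in part from the population of interest. The remainder may consist of gross errors or of other populations, and it may be the larger part. In that case the leading principal direction cannot be identified. One can still ask for a direction that is certain to retain some of the leading variance. This paper determines how much can be retained when the population is elliptical and its centre is unknown.

Our starting point is the Cauchy PCA of Fayomi, Pantazis, Tsagris and Wood (2022). Their method scores a direction by a logarithmic criterion, the Cauchy likelihood of the projected data, and it fits a new location in every direction. They find on real data that its error depends markedly on how the data were centred, and they ask whether several components are better extracted sequentially or simultaneously. We study the effect of the centre for all possible methods, first for one component and then for several.

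Let $\alpha$ be the clean fraction of the data. If the centre is known, a logarithmic criterion retains a share of order at least $\alpha^2$ of the leading eigenvalue. The usual way of removing an unknown centre is to take differences of pairs. This replaces $\alpha$ by $\alpha^2$ and so guarantees only $\alpha^4$. Our first main result, Corollary \ref{cor:minimax}, is that the optimal guarantee for an unknown centre is of order
\[
\frac{\alpha^2}{\log^2(e/\alpha)},
\]
uniformly in the dimension. A single direction attains this order for all $\alpha$ at once. The logarithm has a geometric cause. Thin ellipses in all directions can be translated so that they overlap heavily, as in Besicovitch's solution of the Kakeya needle problem, and outliers can imitate such an arrangement.

Our second main result, Corollary \ref{cor:kakeya}, shows that this connection is an equivalence. Suppose that a $k$-dimensional subspace of a fixed $\R^p$ is reported, and is judged by the best direction that it contains. The optimal guarantee is then $\alpha^{2/k+o(1)}$ exactly when the uniform Minkowski form of the Kakeya conjecture is true in $\R^{k+1}$. Both results are stated for functionals of the contaminated distribution, as is customary in the theory of maximum bias.

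Section \ref{sec:prelim} defines the model and gives two tools. Section \ref{sec:main} contains the main results, Section \ref{sec:sample} treats finite samples, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\subsection{Literature review on robust PCA and the Kakeya problem}
Huber (1964) introduced the contamination model and the minimax approach to bias. Li and Chen (1985) obtained robust principal components by maximising a robust scale of the projections, and Croux et al.\ (2007) gave algorithms for doing so. Xu et al.\ (2013) measured robustness by the variance that the estimated directions explain, and proved guarantees for contamination below one half.

For a small fraction $\epsilon$ of outliers the rates are well understood. Chen et al.\ (2018) estimated elliptical scatter matrices with bias of order $\epsilon$, and Oliveira and Rico (2022) treated general distributions under moment conditions. Jambulapati et al.\ (2020) and Diakonikolas et al.\ (2023) gave efficient algorithms which retain a share $1-O(\epsilon\log(1/\epsilon))$ for sub-Gaussian data. The latter authors reduce to mean zero by differencing, which costs only a constant factor when $\epsilon$ is small.

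When outliers form the majority, it is usual to return a list of estimates (Charikar et al., 2017). Bakshi and Kothari (2021) did so for subspaces and Ivkov and Kothari (2022) for covariance matrices. We return a single direction or subspace, and we know of no earlier sharp rate for this problem with an unknown centre.

Two geometric ideas are borrowed. The first comes from plank theorems (Bang, 1951), which produce a direction that is not nearly orthogonal to any of several given vectors. Ortega-Moreno (2021) and Zhao (2022) found such a direction by maximising a product of linear forms, and Galicer et al.\ (2026) proved a sharp weighted inequality. Products of quadratic forms were studied by Yuan and Parrilo (2021). Proposition \ref{prop:log} belongs to this family of arguments.

The second comes from the Kakeya problem (Besicovitch, 1928). C\'ordoba (1977) showed, by summing pairwise intersections, that planar unit tubes of width $s$ in all directions cover an area of order at least $1/\log(1/s)$. The constructions of Schoenberg (1962) and Keich (1999) attain this order. We use C\'ordoba's second-moment method and adapt these constructions to Gaussian densities. The new steps are a separation bound valid for arbitrary centres and radial laws, and a fixed-point argument which removes the dependence on $p$. In higher dimensions we quote the bounds of Wolff (1995) and of Wang and Zahl (2025), who proved the Kakeya conjecture in $\R^3$.

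\section{Preliminaries on contaminated elliptical models}\label{sec:prelim}
Throughout, $p\ge2$. A distribution $F$ on $\R^p$ is \emph{elliptical} if it is the law of $\bfmu+\bfS^{1/2}\bfY$, where $\bfS$ is positive definite and $\bfY$ is spherically symmetric with no atom at $\bfzero$. No moments or densities are assumed. The scatter matrix $\bfS$ is determined up to a positive factor, and its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$. A unit vector $\bfu$ is assessed by its explained variance ratio
\[
\EV(\bfu,F)=\bfu^T\bfS\bfu/\lambda_1 .
\]
For a positive semidefinite matrix $\bfA$ we write $\|\bfu\|_{\bfA}=(\bfu^T\bfA\bfu)^{1/2}$.

Let $\alpha,\beta\in(0,1]$. We write $P\in\mathcal N_{\alpha,\beta}(F)$ if there is a probability measure $H$ such that
\[
\alpha H\le P\qquad\text{and}\qquad \beta H\le F .
\]
Thus an arbitrary fraction $\beta$ of the population survives, and it forms a fraction $\alpha$ of the observed distribution $P$. Huber's model $P=\alpha F+(1-\alpha)Q$ is the case $\beta=1$. The total variation neighbourhood of radius $\epsilon$ is the case $\alpha=\beta=1-\epsilon$. The optimal guarantee is
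\[
V_p(\alpha,\beta)=\sup_T\ \inf_{F}\ \inf_{P\in\mathcal N_{\alpha,\beta}(F)}\EV(T(P),F),
\]
where $T$ ranges over all maps from distributions to unit vectors and $F$ over all elliptical distributions. We put
\[
\rho(\alpha,\beta)=\frac{\alpha\beta}{\log(e/\alpha)} .
\]

\subsection{A logarithmic projection index}
Cauchy PCA itself cannot be used for $\alpha<1/2$, because a point mass of weight above one half makes the Cauchy likelihood unbounded in every direction. If the location is fixed at zero and the scale tends to zero, its criterion reduces to the mean of $\log|\bfu^T\bfx|$. We shall need the following property of criteria of this kind.

\begin{proposition}\label{prop:log}
Let $\pi$ be a probability measure on the positive semidefinite matrices of operator norm at most one, and let $\Phi(\bfu)=\int\log\|\bfu\|_{\bfA}\,d\pi(\bfA)$. Suppose that $\bfu$ maximises $\Phi$ on the unit sphere and that $\Phi(\bfu)>-\infty$. Then, for every unit vector $\bfw$ and every $y>0$,
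\[
\pi\{\bfA:\ \|\bfw\|_{\bfA}>y\|\bfu\|_{\bfA}\}\le 3/y .
\]
\end{proposition}

\begin{proof}
Let $Z$ be standard Cauchy and put $\bfu_Z=\bfu+Z\bfw/y$. By the Poisson formula, $E\log|Z-\zeta|=\log|\zeta+i|$ whenever $\mathrm{Im}\,\zeta\ge0$. Put $a=\|\bfu\|_{\bfA}$, which is positive $\pi$-almost surely, and $b=\|\bfw\|_{\bfA}/y$. If $b>0$, factorising the quadratic gives $\|\bfu_Z\|_{\bfA}=b|Z-\zeta|$ with $\mathrm{Im}\,\zeta\ge0$ and $b|\zeta|=a$. Hence
\[
\tfrac12\log(a^2+b^2)\le E\log\|\bfu_Z\|_{\bfA}\le\log(a+b),
\]
and this also holds if $b=0$. Maximality gives $\Phi(\bfu_Z)\le\Phi(\bfu)+\log\|\bfu_Z\|$. Take expectations, using the lower bound for each $\bfA$ and the upper bound for $\bfI_p$. Fubini's theorem applies because the integrands are bounded above by the integrable variable $\log\|\bfu_Z\|$. We obtain
\[
\frac12\int\log(1+b^2/a^2)\,d\pi\le\log(1+1/y)\le1/y .
\]
The integrand exceeds $\log2$ on the event in question, and $2/\log2<3$.
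\end{proof}

For comparison with the main results, we record what this gives when the centre is known.

\begin{corollary}\label{cor:known}
For every $P$ there is a unit vector $\bfu$ such that $\EV(\bfu,F)\ge(\alpha\beta/12)^2$ whenever $F$ is elliptical with centre $\bfzero$ and $P\in\mathcal N_{\alpha,\beta}(F)$.
\end{corollary}

\begin{proof}
We may assume $P\{\bfzero\}<1$. Let $\pi$ be the law of $\bfx\bfx^T/\|\bfx\|^2$ under $P$, conditional on $\bfx\ne\bfzero$. Then $\Phi$ is upper semicontinuous and has a finite average over the sphere, so it has a finite maximum at some $\bfu$. Scale $\bfS$ so that $\lambda_1=1$, let $\bfv$ be a unit leading eigenvector, and put $s=\|\bfu\|_{\bfS}$ and $y=\beta/(2s)$.

Project $\bfY$ onto a plane containing $\bfS^{1/2}\bfu$ and $\bfS^{1/2}\bfv$. In polar coordinates, $|\bfv^T\bfx|=R|\cos\theta|$ and $|\bfu^T\bfx|\le sR$, with $R>0$ and $\theta$ uniform. Hence $F\{|\bfv^T\bfx|\le y|\bfu^T\bfx|\}\le ys=\beta/2$. The complementary event has $H$-probability at least $1/2$, and so $P$-probability at least $\alpha/2$. Proposition \ref{prop:log} gives $\alpha/2\le6s/\beta$.
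\end{proof}

\subsection{Separation of two elliptical distributions}
Let $F_1$ and $F_2$ be elliptical, and let $r_1\ge\dots\ge r_p$ be the square roots of the eigenvalues of $\bfS_2^{-1}\bfS_1$. Define
\[
\delta(\bfS_1,\bfS_2)=\min\left\{\frac{r_p}{r_1},\ \frac{r_{p-1}r_p}{r_1r_2}\right\}.
\]
Let $\mathcal A$ consist of the sets $\{f_1^2+f_2^2<f_3^2+f_4^2\}$, where $f_1,\dots,f_4$ are affine functions on $\R^p$, and of their complements. The next result holds whatever the two centres and the two radial laws may be.

\begin{proposition}\label{prop:sep}
If $a,b>0$ and $ab\ge\delta(\bfS_1,\bfS_2)$, there is a set $A\in\mathcal A$ with $F_2(A)\le a$ and $F_1(A^c)\le b$. Moreover, the total variation distance between $F_1$ and $F_2$ is at least $1-(4/\pi)\arctan\sqrt{r_p/r_1}$.
\end{proposition}

The proof is in Appendix \ref{app:sep}.

\begin{Remark}
Under total variation contamination with $\epsilon<1/2$, one may follow Donoho and Liu (1988) and choose any elliptical distribution within distance $\epsilon$ of $P$. By the last assertion, its leading eigenvector has $\EV\ge(r_p/r_1)^2\ge\tan^4\{\pi(1-2\epsilon)/4\}=1-O(\epsilon)$. This bound vanishes at $\epsilon=1/2$. The results below are mainly of interest beyond that point.
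\end{Remark}

\section{PCA with an unknown centre}\label{sec:main}
A given $P$ may be compatible with infinitely many elliptical distributions, whose centres may be far apart. We make no attempt to select one of them, and look for a direction that serves them all.

\subsection{Robustness of the leading principal direction}

\begin{proposition}\label{prop:upper}
For every probability measure $P$ on $\R^p$ there is a unit vector $\hat\bfu$ such that
\[
\EV(\hat\bfu,F)\ge\{\rho(\alpha,\beta)/240\}^2
\]
for every elliptical $F$ and all $\alpha,\beta\in(0,1]$ with $P\in\mathcal N_{\alpha,\beta}(F)$.
\end{proposition}

The proof is in Appendix \ref{app:upper}, and its plan is as follows. If the assertion failed, each direction would be poor for some compatible distribution. A fixed-point argument then gives weights on finitely many of these distributions, such that each has a poor direction which maximises one common logarithmic index. Propositions \ref{prop:log} and \ref{prop:sep} show that their average overlap is too small for all of them to fit inside $P$.

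The next result shows that the order cannot be improved, even if the population is known to be Gaussian.

\begin{proposition}\label{prop:lower}
For all $\alpha,\beta\in(0,1]$ there is an integer $J$ with the following property. For every $p\ge2$ there are a probability measure $P$ and Gaussian distributions $F_1,\dots,F_J$ on $\R^p$, with $P\in\mathcal N_{\alpha,\beta}(F_j)$ for all $j$, such that every unit vector $\bfu$ satisfies
\[
\min_j\EV(\bfu,F_j)<\{2500\,\rho(\alpha,\beta)\}^2 .
\]
\end{proposition}

The construction is in Appendix \ref{app:lower}.

\begin{corollary}\label{cor:minimax}
For all $p\ge2$ and all $\alpha,\beta\in(0,1]$,
\[
\frac1{240}\,\frac{\alpha\beta}{\log(e/\alpha)}\ \le\ V_p(\alpha,\beta)^{1/2}\ \le\ 2500\,\frac{\alpha\beta}{\log(e/\alpha)} .
\]
In particular, with $\alpha=1-\epsilon$, the optimal guarantee has order $\alpha^2/\log^2(e/\alpha)$ under Huber contamination and order $\alpha^4/\log^2(e/\alpha)$ under total variation contamination.
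\end{corollary}

\begin{proof}
For the first inequality take $T(P)=\hat\bfu$ from Proposition \ref{prop:upper}. For the second, apply any $T$ to the distribution $P$ of Proposition \ref{prop:lower}.
\end{proof}

Comparison with Corollary \ref{cor:known} shows that the logarithm is caused by the unknown centre. No method of centring, whether applied beforehand or within each projection, can remove it.

\subsection{Several principal components}
We consider the sequential approach first.

\begin{corollary}
For every $P$ there is an orthonormal basis $\hat\bfu_1,\dots,\hat\bfu_p$ such that
\[
\hat\bfu_j^T\bfS\hat\bfu_j\ge\{\rho(\alpha,\beta)/240\}^2\lambda_j,\qquad j=1,\dots,p,
\]
whenever $F$ is elliptical with scatter matrix $\bfS$ and $P\in\mathcal N_{\alpha,\beta}(F)$.
\end{corollary}

\begin{proof}
At step $j<p$, apply Proposition \ref{prop:upper} to the projection of $P$ onto the orthogonal complement of $\hat\bfu_1,\dots,\hat\bfu_{j-1}$. Projection preserves ellipticity and the contamination relation. By the Courant--Fischer theorem, the projected scatter matrix has leading eigenvalue at least $\lambda_j$. The case $j=p$ is trivial.
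\end{proof}

In the simultaneous approach one reports a subspace $W$ of dimension $k<p$. We ask how much of the leading variance is visible in it, and set $\EV(W,F)=\max\{\EV(\bfu,F):\bfu\in W,\ \|\bfu\|=1\}$. In Huber's model the optimal guarantee is
\[
V_{p,k}(\alpha)=\sup_T\ \inf_F\ \inf_{P\ge\alpha F}\EV(T(P),F),
\]
where $T$ now takes $k$-dimensional subspaces as values.

A \emph{Besicovitch set} in $\R^d$ is a set containing a unit segment in every direction. Let $K_d(s)$ be the infimum of the volumes of the open $s$-neighbourhoods of such sets. The Kakeya conjecture in its uniform Minkowski form states that
\begin{equation}\label{eq:kakeya}
K_d(s)=s^{o(1)}\qquad\text{as }s\to0 .
\end{equation}
Whether or not this holds, $K_{k+1}$ determines the clean fraction needed for a given guarantee, up to logarithmic factors.

\begin{proposition}\label{prop:several}
Let $1\le k<p$. There is a constant $C\ge2$, depending only on $p$, such that the following hold for $0<s<1/C$ and $0<\alpha\le1$.
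\begin{description}
\item[i.] If $\alpha\le C^{-1}s^k/K_{k+1}(s)$, then $V_{p,k}(\alpha)\le s^2$.
\item[ii.] If $\alpha\ge C\log^2(1/s)\,s^k/K_{k+1}(s)$, then $V_{p,k}(\alpha)\ge s^2/C$.
\end{description}
\end{proposition}

The proof is in Appendix \ref{app:several}.

\begin{corollary}\label{cor:kakeya}
Fix $1\le k<p$ and let $\alpha\to0$. Then $V_{p,k}(\alpha)=\alpha^{2/k+o(1)}$ if and only if \eqref{eq:kakeya} holds for $d=k+1$. Unconditionally, $V_{p,2}(\alpha)=\alpha^{1+o(1)}$ for each $p\ge3$, and in general
\[
\alpha^{4/(k+1)+o(1)}\le V_{p,k}(\alpha)=O(\alpha^{2/k}).
\]
\end{corollary}

\begin{proof}
A unit ball is a Besicovitch set, so $K_{k+1}(s)$ is bounded and part i gives $V_{p,k}(\alpha)=O(\alpha^{2/k})$. Suppose that $K_{k+1}(s)\ge s^{\gamma+o(1)}$ with $0\le\gamma<k$. For every $\eta>0$, part ii applies with $s=\alpha^{\eta+1/(k-\gamma)}$ once $\alpha$ is small. Therefore
\begin{equation}\label{eq:gamma}
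V_{p,k}(\alpha)\ge\alpha^{2/(k-\gamma)+o(1)} .
\end{equation}
With $\gamma=0$ this proves one implication. Conversely, if \eqref{eq:kakeya} fails, then $K_{k+1}(s_j)\le s_j^{\eta}$ for some $\eta\in(0,k)$ and some sequence $s_j\to0$. For $\alpha_j=s_j^{k-\eta}/C$, part i gives $V_{p,k}(\alpha_j)\le(C\alpha_j)^{2/(k-\eta)}$, which excludes the rate $\alpha^{2/k+o(1)}$.

Wolff (1995) proved a maximal estimate which gives $K_d(s)\ge s^{(d-2)/2+o(1)}$ for $d\ge3$. The case $d=2$ is due to C\'ordoba (1977). So \eqref{eq:gamma} holds with $\gamma=(k-1)/2$.

Finally, Theorem 1.2 of Wang and Zahl (2025) includes the following statement. For each $\eta>0$ and all small $s$, any $J$ tubes of length one and radius $s$ in the unit ball of $\R^3$, with $s$-separated directions, cover a volume of at least $Js^{2+\eta}$. Tubes in arbitrary positions can be grouped by the cell of a fixed cubic grid containing their midpoints, and the unions of these groups have bounded overlap. Taking $J$ of order $s^{-2}$ gives \eqref{eq:kakeya} for $d=3$.
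\end{proof}

\begin{Remark}
For $k\ge3$ the rate $\alpha^{2/k}$ cannot hold uniformly in $p$. If $p\ge J=\lfloor1/\alpha\rfloor$, an equal mixture of $J$ arbitrarily thin Gaussians along orthogonal axes shows that $V_{p,k}(\alpha)\le k/J$.
\end{Remark}

\section{Finite-sample results}\label{sec:sample}
An empirical distribution shares no mass with a continuous one, so compatibility must be relaxed. Fix $\alpha_0\in[0,1]$. Let $F$ be elliptical and let $\alpha,\beta\in(0,1]$ with $\alpha\ge\alpha_0$. We call $(F,\alpha,\beta)$ a \emph{candidate} for $P$ if some probability measure $H$ satisfies
\begin{equation}\label{eq:cand}
\alpha H\le P\qquad\text{and}\qquad H(A)\le\frac{F(A)}{\beta}+\frac{\alpha_0^2}{10\alpha}\quad\text{for all }A\in\mathcal A .
\end{equation}

\begin{proposition}\label{prop:cand}
For every $P$ and $\alpha_0$ there is a unit vector $\hat\bfu$ such that $\EV(\hat\bfu,F)\ge\{\rho(\alpha,\beta)/240\}^2$ for every candidate $(F,\alpha,\beta)$.
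\end{proposition}

This is proved in Appendix \ref{app:upper}. With $\alpha_0=0$ it implies Proposition \ref{prop:upper}. Given $n$ observations, we take as estimator any such $\hat\bfu$ for their empirical distribution.

\begin{corollary}\label{cor:sample}
Let $m$ independent observations be drawn from an elliptical distribution $F$. After seeing them, an adversary keeps $m_0\ge1$ of them and adds arbitrary points, giving $n$ points in all. Put $\alpha=m_0/n$ and $\beta=m_0/m$. There is an absolute constant $C$ such that, if $t>0$ and
\[
n\alpha_0^2\ge C\{p\log(2m)+t\},
\]
then with probability at least $1-e^{-t}$ we have $\EV(\hat\bfu,F)\ge\{\rho(\alpha,\beta)/480\}^2$ for every such corruption with $\alpha\ge\alpha_0$.
\end{corollary}

\begin{proof}
Whether a given point lies in a set of $\mathcal A$ is decided by the sign of a quadratic polynomial in $4(p+1)$ coefficients. By Warren's (1968) bound on sign patterns, the largest number $S$ of subsets that $\mathcal A$ cuts from $2m$ points satisfies $\log S=O(p\log(2m))$. Let $F_m$ be the clean empirical distribution. The relative Vapnik--Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-e^{-t}$,
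\[
F_m(A)-F(A)\le\{F_m(A)D/m\}^{1/2}\quad\text{for all }A\in\mathcal A,\qquad D=4\{\log(4S)+t\}.
\]
This implies $F_m(A)\le2F(A)+D/m$. The empirical distribution $H$ of the retained points therefore satisfies $H(A)\le2F(A)/\beta+D/(\alpha n)$. For large enough $C$ we have $D\le n\alpha_0^2/10$, so $(F,\alpha,\beta/2)$ is a candidate.
\end{proof}

\begin{Remark}
Apply any estimator, randomised or not, to an independent sample of any size from the distribution $P$ of Proposition \ref{prop:lower}. For at least one $F_j$, its explained variance ratio is below $(2500\rho)^2$ with probability at least $1/J$. Thus the order $\rho^2$ cannot be improved by an estimator whose failure probability tends to zero with the sample size. We make no such claim for estimators that may fail with a fixed probability.
\end{Remark}

\section{Conclusion}\label{sec:concl}
For elliptical populations with an unknown centre, we have found the optimal order of the variance that one principal direction can be guaranteed to explain, at every level of contamination and uniformly in the dimension. In Huber's model the unknown centre costs a squared logarithm, whereas differencing gives a guarantee that is weaker by almost a factor $\alpha^2$. For several components in a fixed dimension, finding the optimal exponent is equivalent to finding the volume exponent in the Kakeya problem.

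Several questions remain. Our constants are far apart, and our estimator is given by an existence theorem, so we do not know whether it can be computed in polynomial time. We have not shown that the sample size in Corollary \ref{cor:sample} is necessary. We also do not know whether the rate $\alpha^{1+o(1)}$ for two components holds uniformly in $p$.

\clearpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}
Let $q\in\{1,2\}$, and let $(\bfY,\bfZ)$ be spherically symmetric in $\R^q\times\R^q$ with no atom at zero. We first show that, for every invertible $q\times q$ matrix $\bfM$ and every $\bfb\in\R^q$,
\begin{equation}\label{eq:small}
\Pr\{\|\bfM^{-1}(\bfZ-\bfb)\|\le\|\bfY\|\}\le|\det\bfM| .
\end{equation}
By conditioning on the radius and rescaling $\bfb$, we may assume that $(\bfY,\bfZ)$ is uniform on the unit sphere.

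If $q=2$, then $\bfZ$ is uniform on the unit disc. The event forces $\bfZ$ into an ellipse of area $\pi|\det\bfM|$, which gives \eqref{eq:small}.

If $q=1$, write $Z=\cos\theta$ and $|Y|=\sin\theta$ with $\theta$ uniform on $(0,\pi)$, and write $|M|=\tan\phi$ with $0<\phi<\pi/2$. The event becomes
\[
\cos(\theta+\phi)\le b\cos\phi\le\cos(\theta-\phi).
\]
If it is not empty, then $b\cos\phi=\cos\psi$ for some $\psi\in[0,\pi]$, and the two inequalities imply $|\theta-\psi|\le\phi$. Its probability is thus at most $(2/\pi)\arctan|M|\le|M|$.

Now choose coordinates in which $\bfS_2=\bfI_p$ and $\bfS_1=\mathrm{diag}(r_1^2,\dots,r_p^2)$. Suppose that $2q\le p$. Let $\bfy$ denote the first $q$ coordinates and $\bfz$ the last $q$, and let $\bfD_+$ and $\bfD_-$ be the corresponding blocks of $\mathrm{diag}(r_1,\dots,r_p)$. Place the origin so that the centre of $F_2$ has $\bfy=\bfzero$ and the centre of $F_1$ has $\bfz=\bfzero$. For $h>0$ define
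\[
A=\{\|\bfD_-^{-1}\bfz\|<h\|\bfy\|\}\in\mathcal A .
\]
Under $F_2$ we have $(\bfy,\bfz)=(\bfY,\bfZ-\bfb)$ for a spherical pair $(\bfY,\bfZ)$ and a constant $\bfb$. Under $F_1$ we have $(\bfy,\bfz)=(\bfD_+(\bfY'-\bfb'),\bfD_-\bfZ')$ for another such pair and constant. Neither pair has an atom at zero. Two applications of \eqref{eq:small} give
\[
F_2(A)\le h^q\det\bfD_-,\qquad F_1(A^c)\le h^{-q}/\det\bfD_+ .
\]
Choose $h$ to make the first bound equal to $a$. The second is then $r_p/(r_1a)$ for $q=1$, and $r_{p-1}r_p/(r_1r_2a)$ for $q=2$. When $p\le3$ we have $\delta=r_p/r_1$, so $q=2$ is not needed. This proves the first assertion.

For the second, take $q=1$ and $h=(r_1r_p)^{-1/2}$. Both probabilities are then at most $(2/\pi)\arctan\sqrt{r_p/r_1}$. \qed

\subsection{Proof of Propositions \ref{prop:upper} and \ref{prop:cand}}\label{app:upper}
In this subsection every scatter matrix is scaled to have leading eigenvalue one. We write
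\[
\bfS_i=\bfv_i\bfv_i^T+\bfB_i,
\]
where $\bfv_i$ is a unit leading eigenvector. The matrix $\bfB_i$ is positive semidefinite, and its kernel is spanned by $\bfv_i$. Given unit vectors $\bfu_i$, define
\[
R_{ij}=\max\left\{\frac{\|\bfv_i\|_{\bfS_j}}{\|\bfu_i\|_{\bfS_j}},\ \frac{\|\bfv_i\|_{\bfB_j}}{\|\bfu_i\|_{\bfB_j}}\right\}
\]
whenever $\|\bfu_i\|_{\bfB_j}>0$. These ratios are controlled by Proposition \ref{prop:log}, and the following lemma shows that they in turn control $\delta$.

\begin{lemma}\label{lem:geom}
Suppose that $\|\bfu_i\|_{\bfS_i}\le s_i$ for $i=1,2$, and that $R_{12}$ and $R_{21}$ are defined. Then
\[
\delta(\bfS_1,\bfS_2)\le4s_1s_2R_{12}R_{21}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\bfv_1^T\bfv_2$, $x_1=R_{12}\|\bfu_1\|_{\bfS_2}$ and $x_2=R_{21}\|\bfu_2\|_{\bfS_1}$. Then $x_1\ge\|\bfv_1\|_{\bfS_2}\ge|\gamma|$, and likewise $x_2\ge|\gamma|$. The ratio $\|\bfx\|_{\bfS_1}/\|\bfx\|_{\bfS_2}$ always lies between $r_p$ and $r_1$, so
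\[
\frac{r_p}{r_1}\le\frac{\|\bfu_1\|_{\bfS_1}}{\|\bfu_1\|_{\bfS_2}}\cdot\frac{\|\bfu_2\|_{\bfS_2}}{\|\bfu_2\|_{\bfS_1}}\le\frac{s_1s_2R_{12}R_{21}}{x_1x_2}.
\]
This settles the case $x_1x_2\ge1/4$.

Suppose that $x_1x_2<1/4$. Then $\gamma^2$, $|\gamma|x_1$ and $|\gamma|x_2$ are all less than $1/4$. Let $\bfw=\bfv_2-\gamma\bfv_1$, and let $a_i$ be the area of the parallelogram spanned by $\bfw$ and $\bfu_1$ in the inner product $\bfS_i$. Since $\bfw\perp\bfv_1$, we have $\|\bfw\|_{\bfS_1}=\|\bfv_2\|_{\bfB_1}$, and hence
\[
a_1\le s_1\|\bfv_2\|_{\bfB_1}.
\]
The map $\bfx\mapsto(\bfv_2^T\bfx,\bfB_2^{1/2}\bfx)$ is an isometry from the inner product $\bfS_2$ into Euclidean space. It sends $\bfw$ to $(1-\gamma^2,-\gamma\bfB_2^{1/2}\bfv_1)$. Apply the Cauchy--Binet formula, keeping only the minors that contain the first coordinate. This gives
\[
a_2\ge\big\|(1-\gamma^2)\bfu_1+\gamma(\bfv_2^T\bfu_1)\bfv_1\big\|_{\bfB_2}
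\ge(1-\gamma^2-|\gamma|x_1)\|\bfu_1\|_{\bfB_2}\ge\tfrac12\|\bfu_1\|_{\bfB_2},
\]
where we used $|\bfv_2^T\bfu_1|\le\|\bfu_1\|_{\bfS_2}$ and $\|\bfv_1\|_{\bfB_2}\le R_{12}\|\bfu_1\|_{\bfB_2}$.

A linear map multiplies areas by at least the product of its two smallest singular values, so $a_1\ge r_{p-1}r_pa_2$. This proves the first of the inequalities
\[
r_{p-1}r_p\le\frac{2s_1\|\bfv_2\|_{\bfB_1}}{\|\bfu_1\|_{\bfB_2}},\qquad
\frac1{r_1r_2}\le\frac{2s_2\|\bfv_1\|_{\bfB_2}}{\|\bfu_2\|_{\bfB_1}},
\]
and the second follows by exchanging the two indices. The product of the right-hand sides is at most $4s_1s_2R_{12}R_{21}$.
\end{proof}

Suppose that Proposition \ref{prop:cand} is false. Then the open sets $\{\bfu:\|\bfu\|_{\bfS}<\rho(\alpha,\beta)/240\}$, indexed by the candidates, cover the unit sphere. Choose a finite subcover, with candidates $(F_i,\alpha_i,\beta_i)$ and measures $H_i$ as in \eqref{eq:cand}, for $i=1,\dots,J$. Put $s_i=\rho(\alpha_i,\beta_i)/240$.

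\medskip\noindent\emph{Step 1: choice of weights.}
For a probability vector $\pi=(\pi_1,\dots,\pi_J)$ and a unit vector $\bfu$, define
\[
\Phi_\pi(\bfu)=\frac12\sum_j\pi_j\big(\log\|\bfu\|_{\bfS_j}+\log\|\bfu\|_{\bfB_j}\big),
\]
with $0\log0=0$. All the logarithms are nonpositive, so this function is jointly upper semicontinuous in $(\pi,\bfu)$. It is finite when $\bfu$ is not one of the vectors $\pm\bfv_j$. Let $M(\pi)$ be the nonempty set of maximisers of $\Phi_\pi$.

Suppose that $\pi^{(n)}\to\pi$, $\bfu^{(n)}\in M(\pi^{(n)})$ and $\bfu^{(n)}\to\bfu$. For every unit vector $\bfw$ other than the $\pm\bfv_j$,
\[
\Phi_\pi(\bfu)\ge\limsup_n\Phi_{\pi^{(n)}}(\bfu^{(n)})\ge\lim_n\Phi_{\pi^{(n)}}(\bfw)=\Phi_\pi(\bfw).
\]
Such $\bfw$ are dense and $\Phi_\pi$ is continuous with values in $[-\infty,0]$, so $\bfu\in M(\pi)$.

Let $I(\pi)$ be the set of $i$ for which some $\bfu\in M(\pi)$ has $\|\bfu\|_{\bfS_i}\le s_i$. It is nonempty because we have a cover. Let $\Gamma(\pi)$ be the convex set of probability vectors supported on $I(\pi)$. By the preceding paragraph each set $\{\pi:i\in I(\pi)\}$ is closed, so $\Gamma$ has a closed graph. Kakutani's fixed-point theorem gives a vector $\pi$ with $\pi\in\Gamma(\pi)$.

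Discard the indices with $\pi_i=0$. For each remaining $i$ there is a maximiser $\bfu_i$ of $\Phi_\pi$ with $\|\bfu_i\|_{\bfS_i}\le s_i$. The maximum is finite, so all the $R_{ij}$ are defined. Apply Proposition \ref{prop:log} with $\bfu=\bfu_i$, $\bfw=\bfv_i$, and weight $\pi_j/2$ on each of $\bfS_j$ and $\bfB_j$. It gives
\begin{equation}\label{eq:weak}
\sum_{j:\,R_{ij}>y}\pi_j\le6/y\qquad\text{for all }i\text{ and all }y>0 .
\end{equation}

\medskip\noindent\emph{Step 2: overlap of two candidates.}
Let $h_i=dH_i/dP$, so that $0\le h_i\le1/\alpha_i$ and $\int h_i\,dP=1$. Put
\[
G_{ij}=\int h_ih_j\,dP,\qquad t_{ij}=\frac{4s_iR_{ij}}{\alpha_i\beta_i}.
\]
Fix $i$ and $j$, possibly equal, and let $t=\max(t_{ij},t_{ji})$. The numbers $a=\alpha_i\beta_jt/2$ and $b=\alpha_j\beta_it/2$ satisfy $ab\ge4s_is_jR_{ij}R_{ji}$. By Lemma \ref{lem:geom} and Proposition \ref{prop:sep}, there is a set $A\in\mathcal A$ with $F_j(A)\le a$ and $F_i(A^c)\le b$. By \eqref{eq:cand},
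\[
G_{ij}\le\frac{H_j(A)}{\alpha_i}+\frac{H_i(A^c)}{\alpha_j}\le t+\frac{\alpha_0^2}{5\alpha_i\alpha_j}\le t+\frac15 .
\]
Also $G_{ij}\le\min(1/\alpha_i,1/\alpha_j)$. Consequently
\begin{equation}\label{eq:gram}
G_{ij}\le\min(1/\alpha_i,t_{ij})+\min(1/\alpha_j,t_{ji})+1/5 .
\end{equation}

\medskip\noindent\emph{Step 3: the second moment.}
Fix $i$, and put $L=\log(e/\alpha_i)\ge1$ and $x=24s_i/\beta_i=\alpha_i/(10L)$. Integrating the tail bound \eqref{eq:weak} gives
\[
\sum_j\pi_j\min(1/\alpha_i,t_{ij})\le\frac1{\alpha_i}\int_0^1\min(1,x/z)\,dz
=\frac{x\log(e/x)}{\alpha_i}=\frac{L+\log(10L)}{10L}.
\]
The last expression decreases for $L\ge1$, so it is at most $(1+\log10)/10<1/3$. By the Cauchy--Schwarz inequality and \eqref{eq:gram},
\[
1=\Big(\int\sum_i\pi_ih_i\,dP\Big)^2\le\sum_{i,j}\pi_i\pi_jG_{ij}\le\frac13+\frac13+\frac15<1 .
\]
This contradiction proves Proposition \ref{prop:cand}, and with it Proposition \ref{prop:upper}. \qed

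\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Write $\rho=\rho(\alpha,\beta)$. It suffices to construct a distribution $P$ on $\R^2$ such that each unit vector $\bfu$ has $\EV(\bfu,F)<(2500\rho)^2$ for some Gaussian $F$ with $P\in\mathcal N_{\alpha,\beta}(F)$. Compactness of the circle then gives a finite family. For $p>2$, append the same independent Gaussian coordinates, of sufficiently small variance, to all the distributions involved.

We use the following fact, which is seen by comparing densities. If $H=N(\bfmu,\bfS_0)$ and $F=N(\bfmu,\bfS_0+\tau\bfw\bfw^T)$ with $\tau\ge0$, then
\begin{equation}\label{eq:dom}
H\le(1+\tau\bfw^T\bfS_0^{-1}\bfw)^{1/2}F .
\end{equation}

Suppose first that $\alpha>1/202$. Take $P=H=N(\bfzero,\bfI_2)$, $\tau=\beta^{-2}-1$ and a unit vector $\bfw\perp\bfu$. Then $\beta H\le F$ and $\EV(\bfu,F)=\beta^2$. This is enough, because $\alpha/\log(e/\alpha)>1/1300$.

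Now suppose that $\alpha\le1/202$, and let $N\ge1$ be the largest integer with $202\,\alpha\,2^N\le N+1$. Put $\sigma=2^{-N}$ and $h=\pi/(N+1)$. For $\omega\in\{-1,1\}^N$ define the line
\[
g_\omega(x)=\sum_{l=1}^N\omega_l2^{-l}(x-t_l),\qquad t_l=\cot(lh).
\]
This is the usual dyadic construction of a Besicovitch set, with the pivots $t_l$ placed at Cauchy quantiles so that the lines are compressed over the whole Gaussian range. The slopes $a_\omega$ are the odd multiples of $\sigma$ in $(-1,1)$. Let $H_\omega$ be the law of $(X,g_\omega(X)+\sigma Z)$, where $X$ and $Z$ are independent standard normal variables. Its density is $\varphi(x)\varphi_\sigma(y-g_\omega(x))$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density and $\varphi=\varphi_1$.

\medskip\noindent\emph{Step 1: the mass of the envelope.}
Fix $x=\cot\theta$ with $0<\theta<\pi$, and let $j=\lfloor\theta/h\rfloor\in\{0,\dots,N\}$. For $j<l\le N$ we have $0<lh-\theta\le(l-j)h$ and $\sin(lh)\ge2h/\pi$. Hence
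\[
\sin\theta\le\sin(lh)+(l-j)h\le3(l-j)\sin(lh),
\]
and so
\[
|x-t_l|=\frac{\sin(lh-\theta)}{\sin\theta\,\sin(lh)}\le3(l-j)^2h(1+x^2).
\]
Recall that $\sum_{i\ge1}i^22^{-i}=6$. Once $\omega_1,\dots,\omega_j$ are fixed, the values $g_\omega(x)$ therefore lie in an interval of length $36\cdot2^{-j}h(1+x^2)$. For any interval $I$,
\[
\int\sup_{c\in I}\varphi_\sigma(y-c)\,dy=1+\frac{|I|}{\sigma\sqrt{2\pi}} .
\]
Also $\sin\theta\le\pi-\theta\le(N+1-j)h$, which gives $2^{j-N}\le(N+1-j)^{-1}\le h(1+x^2)$. Summing over the $2^j$ choices of the first $j$ signs, we obtain
\[
\int\max_\omega\varphi_\sigma(y-g_\omega(x))\,dy\le2^j+15\cdot2^Nh(1+x^2)\le16\cdot2^Nh(1+x^2).
\]
Integration against $\varphi(x)$ shows that the pointwise maximum of the densities of the $H_\omega$ has integral at most $32\pi\,2^N/(N+1)$.

Add to the family the images of the $H_\omega$ under exchange of the two coordinates. The maximum of all the densities has integral at most $202\cdot2^N/(N+1)\le1/\alpha$. Normalise it to obtain a probability measure $P$. Then $\alpha H\le P$ for every member $H$ of the family.

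\medskip\noindent\emph{Step 2: every direction fails.}
Let $\bfu=(u_1,u_2)^T$ be a unit vector. By symmetry we may assume $|u_1|\le|u_2|$. Put $a=-u_1/u_2$ and $\bfw=(1,a)^T$, so that $\bfw\perp\bfu$. Choose $\omega$ with $|a_\omega-a|\le\sigma$, and let $\bfS_0$ be the covariance matrix of $H_\omega$. Then
\[
\bfu^T\bfS_0\bfu=u_2^2\{(a_\omega-a)^2+\sigma^2\}\le2\sigma^2,\qquad
\bfw^T\bfS_0^{-1}\bfw=1+(a-a_\omega)^2/\sigma^2\le2 .
\]
Let $F$ be Gaussian with the mean of $H_\omega$ and covariance $\bfS_0+\tau\bfw\bfw^T$, where $\tau=(\beta^{-2}-1)/2$. By \eqref{eq:dom}, $\beta H_\omega\le F$, so $P\in\mathcal N_{\alpha,\beta}(F)$. The first coordinate has variance $1+\tau\ge\beta^{-2}/2$ under $F$. Hence $\EV(\bfu,F)\le4\beta^2\sigma^2$.

Finally, the maximality of $N$ gives $404\,\alpha\,2^N>N+2$. It follows that $\sigma<404\alpha/(N+2)$ and that $1/\alpha<135\cdot2^N$. The latter implies $\log(e/\alpha)\le3(N+2)$. Thus $2\beta\sigma<2424\rho$, which completes the proof. \qed

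\subsection{Proof of Proposition \ref{prop:several}}\label{app:several}
Put $d=k+1$ and $K=K_d(s)$. Here $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line, and $s$ is small in terms of $p$. Note that $K\ge cs^k$.

\medskip\noindent\emph{Proof of part i.}
Choose a Besicovitch set in $\R^d$ whose $s$-neighbourhood $E$ has volume at most $2K$. Let $P$ be uniform on the product of $E$ and the ball of radius $s$ about the origin in $\R^{p-d}$. This set has volume at most $CKs^{p-d}$.

For every unit vector $\bfe\in\R^d$, the set contains an ellipsoid with semi-axis $1/2$ along $\bfe$ and all other semi-axes equal to $s/2$. The ellipsoid has volume $cs^{p-1}$, so the uniform distribution $F_{\bfe}$ on it satisfies $\alpha F_{\bfe}\le P$ whenever $\alpha\le cs^k/K$. Every $k$-dimensional subspace $W$ of $\R^p$ is orthogonal to some unit vector $\bfe\in\R^d$, and then $\EV(W,F_{\bfe})=s^2$. \qed

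\medskip
For part ii we must pass from tubes of one size to distributions with arbitrary scales and radial laws. Call an elliptical distribution on $\R^d$ an \emph{$s$-needle} with unit axis $\bfe$ if $\|\bfw\|_{\bfS}\le s\|\bfe\|_{\bfS}$ for every unit vector $\bfw\perp\bfe$.

\begin{lemma}\label{lem:needle}
Let $F_1,\dots,F_N$ be $s$-needles in $\R^d$ whose axes satisfy $\|\bfe_i-\bfe_j\|\ge s$ for $i\ne j$. Any measure $\nu$ with $\nu\ge F_i$ for all $i$ has total mass at least $cNK/\log^2(1/s)$.
\end{lemma}

\begin{proof}
Put $\kappa=K/\log(1/s)$, and note that $N\le Cs^{-k}$.

\emph{Step 1: tubes.} Let $T_i$ be the $2s$-neighbourhood of any unit segment with direction $\bfe_i$. Consider any $J\ge1$ of these tubes. We use the standard device of random rotations. Fix an $s/2$-net of the sphere with at most $Cs^{-k}$ points. A uniform random rotation brings one of the $J$ axes within $s/2$ of a given net point with probability at least $cJs^k$. By a union bound, there are at most $C\log(1/s)/(Js^k)$ rotations whose images of the axes come within $s$ of every unit vector.

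The union of the rotated tubes contains the $s$-neighbourhood of a unit segment in every direction, so it has volume at least $K$. The original $J$ tubes therefore cover a volume of at least $c\kappa s^kJ$. Applying this to the tubes with $w_i>t$ and integrating over $t$, we find that for all $w_i\ge0$,
\begin{equation}\label{eq:tubes}
\int\max_i w_i1_{T_i}\ge c\kappa s^k\sum_iw_i .
\end{equation}

\emph{Step 2: one scale.} Scale $\bfS_i$ so that $\|\bfe_i\|_{\bfS_i}=1$. Write $F_i$ as the law of $\bfmu_i+R_i\bfS_i^{1/2}\bfU$, where $\bfU$ is uniform on the sphere and $R_i>0$ is independent of it. Relative to $\bfmu_i$, the coordinate along $\bfe_i$ is distributed, given $R_i$, as $R_iU_1$. The transverse component has length at most $sR_i$.

For $m\in\mathbb Z$, let $F_{i,m}$ be the part of $F_i$ on which $2^m\le R_i<2^{m+1}$. Let $w_{i,m}$ be its mass, and put $w_m=\sum_iw_{i,m}$. We claim that any measure which dominates $F_{1,m},\dots,F_{N,m}$ has mass at least $c\kappa w_m$.

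By dilation we may take $m=0$. The axial coordinate of $F_{i,0}$ then has density at least $cw_{i,0}$ on $[-1/2,1/2]$, and $F_{i,0}$ is carried within distance $2s$ of its axis. Let $T_i$ be the tube centred at $\bfmu_i$. Every ball of radius $5s$ with centre in $T_i$ has $F_{i,0}$-mass at least $csw_{i,0}$. Convolve the dominating measure with the uniform distribution on the ball of radius $5s$. This preserves its mass and gives a density of at least $cs^{-k}w_{i,0}$ on $T_i$. The claim follows from \eqref{eq:tubes}.

\emph{Step 3: all scales.} Let $D_m$ be the union of the balls of radius $2^{m+2}$ about $\bfmu_1,\dots,\bfmu_N$. These sets increase with $m$, and $D_m$ carries every $F_{i,m}$. For each interval $I$ we have $\Pr(U_1\in I)\le C|I|^{1/2}$. Projecting the $N$ balls of $D_{m-q}$ onto the axis of $F_i$ therefore gives, for any integer $q\ge1$,
\[
F_{i,m}(D_{m-q})\le CN2^{-q/2}w_{i,m}.
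\]
The measure $\nu|_{D_m\setminus D_{m-q}}+\sum_iF_{i,m}|_{D_{m-q}}$ dominates every $F_{i,m}$. By Step 2,
\[
\nu(D_m\setminus D_{m-q})\ge(c\kappa-CN2^{-q/2})w_m .
\]
Since $N\le Cs^{-k}$ and $K\ge cs^k$, we can choose $q\le C\log(1/s)$ so that the right-hand side is at least $c\kappa w_m/2$.

We have $\sum_mw_m=N$, so some residue class modulo $q$ has total weight at least $N/q$. As $m$ runs through this class, the sets $D_m\setminus D_{m-q}$ are disjoint. Summation shows that $\nu$ has mass at least $c\kappa N/q$, as required.
\end{proof}

\noindent\emph{Proof of part ii.}
Choose $c_0\in(0,1/2]$, depending only on $p$, such that a coordinate of a uniform unit vector in $\R^{p-k}$ has absolute value at least $2c_0$ with probability at least $1/2$. Suppose that there is a distribution $P$ for which every $k$-dimensional subspace $W$ has an elliptical $F_W$ with
\[
\alpha F_W\le P\qquad\text{and}\qquad\EV(W,F_W)<c_0^2s^2 .
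\]
The second condition is open in $W$. By compactness we may assume that $W\mapsto F_W$ is measurable and takes finitely many values. Scale the scatter matrix $\bfS_W$ to have leading eigenvalue one, and let $\bfv_W$ be a unit leading eigenvector.

Draw $W$ uniformly, and then draw a uniform unit vector $\bfe\perp W$. For every unit $\bfw\in W$ we have $|\bfv_W^T\bfw|\le\|\bfw\|_{\bfS_W}<c_0s$, so the component of $\bfv_W$ orthogonal to $W$ has length at least $1/2$. With probability at least $1/2$, therefore, $\|\bfe\|_{\bfS_W}\ge|\bfv_W^T\bfe|\ge c_0$. On this event the projection of $F_W$ onto $S=W\oplus\R\bfe$ is an $s$-needle with axis $\bfe$.

Conditionally on $S$, the vector $\bfe$ is uniform on the unit sphere of $S$ and determines $W$. Hence there is one $d$-dimensional subspace $S$ in which at least half of the sphere consists of axes of such needles. Among these axes we can choose $N\ge cs^{-k}$ that are $s$-separated. The projection of $P/\alpha$ onto $S$ dominates the corresponding needles, so Lemma \ref{lem:needle} gives
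\[
1/\alpha\ge cs^{-k}K/\log^2(1/s).
\]
This contradicts the hypothesis of part ii when its constant is large enough. Thus for every $P$ some subspace $W$ has $\EV(W,F)\ge c_0^2s^2$ for all elliptical $F$ with $\alpha F\le P$. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bakshi, A. and Kothari, P. K. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. \emph{Proceedings of SODA}.
\item Bang, T. (1951). A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.} 2, 990--993.
\item Besicovitch, A. S. (1928). On Kakeya's problem and a similar one. \emph{Math. Z.} 27, 312--320.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{Proceedings of STOC}.
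\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
\item C\'ordoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99, 1--22.
\item Croux, C., Filzmoser, P. and Oliveira, M. R. (2007). Algorithms for projection-pursuit robust principal component analysis. \emph{Chemometr. Intell. Lab. Syst.} 87, 218--225.
\item Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023). Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\item Fayomi, A., Pantazis, Y., Tsagris, M. and Wood, A. T. A. (2022). Cauchy robust principal component analysis with applications to high-dimensional data sets. arXiv:2211.03181.
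\item Galicer, D., Ortega-Moreno, O. and Pinasco, D. (2026). Strong polarization and entropy. arXiv:2606.02567.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Ivkov, M. and Kothari, P. K. (2022). List-decodable covariance estimation. \emph{Proceedings of STOC}.
\item Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. arXiv:2006.06980.
\item Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.} 31, 213--221.
\item Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. \emph{J. Amer. Statist. Assoc.} 80, 759--766.
\item Oliveira, R. I. and Rico, Z. F. (2022). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
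\item Ortega-Moreno, O. (2021). An optimal plank theorem. \emph{Proc. Amer. Math. Soc.} 149, 1225--1237.
\item Schoenberg, I. J. (1962). On the Besicovitch--Perron solution of the Kakeya problem. In \emph{Studies in Mathematical Analysis and Related Topics}. Stanford University Press.
\item Wang, H. and Zahl, J. (2025). Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\item Wolff, T. (1995). An improved bound for Kakeya type maximal functions. \emph{Rev. Mat. Iberoamericana} 11, 651--674.
\item Xu, H., Caramanis, C. and Mannor, S. (2013). Outlier-robust PCA: the high-dimensional case. \emph{IEEE Trans. Inform. Theory} 59, 546--572.
\item Yuan, C. and Parrilo, P. A. (2021). Semidefinite relaxations of products of nonnegative forms on the sphere. arXiv:2102.13220.
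\item Zhao, Y. (2022). Exploring a planet, revisited. \emph{Amer. Math. Monthly} 129, 678--680.
\end{list}

\end{document}
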